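# A Short Proof of Mean-Square Stability for Semi-supervised Learning over Multitask Graphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Issa, Nassif, Rizk, and Sayed introduced a decentralized classifier in which agents with intermittent labels exchange their predictions. They stated that its steady-state mean-square error is $\mathcal O(\mu)+\mathcal O(\mu\eta^2)+\mathcal O(\eta)$ for small step-sizes $\mu$, where $\eta$ is the regularization strength. This note proves that bound, uniformly in $\eta\ge0$, from one scalar recursion at a single agent. The inequality $\cosh^2 z\ge 2|z|$ shows that cooperation adds to the squared error an amount that is bounded regardless of the iterates, so no analysis at the network level is needed. We also show that the explicit step-size condition printed with the original theorem does not guarantee stability. Our proof covers the largest range of step-sizes that the assumptions allow.**

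***Index Terms*—Decentralized classification, semi-supervised learning, graph regularization, mean-square-error stability.**

## I. Introduction

In multitask learning over a graph, each of $N$ agents uses streaming data to estimate its own parameter vector

$$w_k^o\triangleq\arg\min_{w\in\mathbb R^{M_k}}J_k(w).\tag{1}$$

Agents that observe different features cannot compare their parameters, but they can compare their outputs. Rizk, Nassif, and Sayed [2] penalized differences between linear outputs. Issa, Nassif, Rizk, and Sayed [1] penalized differences between predicted labels, and allowed the true labels to be missing at random. The main theorem of [1] states that, for a small enough step-size $\mu$ and for regularization strength $\eta$, the network error $\widetilde w_i$ satisfies

$$\limsup_{i\to\infty}\mathbb E\|\widetilde w_i\|^2\le\mathcal O(\mu)+\mathcal O(\mu\eta^2)+\mathcal O(\eta).\tag{2}$$

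The paper [1] derives a network recursion with random block matrices. It omits the proof and refers for the method to earlier analyses, including [3]–[5]. In [4], one constructs a fixed point of the noiseless network recursion, estimates its bias, and bounds the fluctuations around it. In [5], one studies the stacked error first in the mean and then in the mean square. The thesis [6] also announces stability conditions for this algorithm. Only its abstract was available to us, so our comparisons do not extend to its arguments.

This note gives a complete proof of (2) that needs no network recursion, fixed-point construction, or first-moment analysis. The idea is that the derivative of $\tanh$ decays fast enough to cancel the growth of the cross term created by cooperation. Each agent can then be treated alone, whatever its neighbors do.

One part of the original statement needs correction. Read as a claim about *every* step-size satisfying its explicit condition [1, Eq. (37)], the theorem is false, even for logistic costs. We prove (2) for all step-sizes below an explicit threshold, and we show that this threshold cannot be raised.

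Sec. II recalls the algorithm and credits the tools used. Sec. III contains the theorem and its whole proof. Sec. IV gives the two instability results, and Sec. V concludes.

## II. Semi-supervised multitask learning with label regularization

Agent $k$ has neighbors $\mathcal N_k$, edge weights $a_{k\ell}\ge0$, and weighted degree $d_k\triangleq\sum_{\ell\in\mathcal N_k}a_{k\ell}$. At time $i$ it receives a feature vector $h_{k,i}\in\mathbb R^{M_k}$. The indicator $\epsilon_k(i)\in\{0,1\}$ records whether it also receives the label $\gamma_k(i)=\pm1$, in which case it can form a gradient estimate $\widehat{\nabla J}_k$. The analysis allows general costs. The main example is

$$J_k(w)=\mathbb E\ln\big(1+e^{-\gamma_k(i)h_{k,i}^\top w}\big)+\frac\rho2\|w\|^2,\tag{3}$$

for which $\widehat{\nabla J}_k$ is obtained by dropping the expectation and differentiating. Cooperation comes from adding to $J_k$ the regularizer

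$$\eta\sum_{\ell\in\mathcal N_k}a_{k\ell}\,\mathbb E f\big(\tanh(ch_{k,i}^\top w_k)-\tanh(ch_{\ell,i}^\top w_\ell)\big),\tag{4}$$

where $c>0$. The penalty is $f(x)=|x|$ or $f(x)=x^2/2$, with (sub-)derivative $g(x)=\operatorname{sign}(x)$ or $g(x)=x$, respectively.

**Algorithm 1** (from [1]). Start from vectors $w_{k,-1}$ that are deterministic or have finite second moments. At each time $i\ge0$, every agent performs the *self-learning* step

$$\psi_{k,i}=w_{k,i-1}-\mu\,\epsilon_k(i)\,\widehat{\nabla J}_k(w_{k,i-1}).\tag{5}$$

It then computes $z_k(i)=ch_{k,i}^\top\psi_{k,i}$, shares $\tanh z_k(i)$ with its neighbors, and performs the *social learning* step

$$w_{k,i}=\psi_{k,i}-\theta_k(i)\frac{c\,h_{k,i}}{\cosh^2z_k(i)},\qquad 
\theta_k(i)\triangleq\mu\eta\sum_{\ell\in\mathcal N_k}a_{k\ell}\,g\big(\tanh z_k(i)-\tanh z_\ell(i)\big).\tag{6}$$

These are Eqs. (15)–(18) of [1], since $1-\tanh^2z=1/\cosh^2z$. Both choices of $g$ satisfy $|g|\le2$ on $[-2,2]$, so

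$$|\theta_k(i)|\le2\mu\eta\, d_k.\tag{7}$$

The proof uses nothing else about the network.

Our argument is related to earlier work in three ways. First, the estimate for step (5) is the standard stochastic-gradient computation [3]. A version with random updates is [7, Lemma II.1], and the contraction factor appears in [4, Lemma 2]. Second, bounding a cross term by a constant is a classical device, found in the perceptron convergence proof [8] and in dissipativity arguments for stochastic gradients [9], [10]. Our contribution is to observe that it applies to step (6) and produces exactly the two $\eta$-terms in (2). Third, step (6) could instead be treated as a bounded gradient bias, as in [11], [12]. Remark 1 explains why that approach cannot give (2) uniformly in $\eta$. No result from these works is assumed below.

## III. Stability analysis

We work under the three assumptions of [1].

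**Assumption 1** *Each $\epsilon_k(i)$ is a Bernoulli variable with mean $q_k\in(0,1]$, independent of the data, the initial vectors, and the other indicators.*

Define the errors $\widetilde w_{k,i}\triangleq w_k^o-w_{k,i}$ and $\widetilde\psi_{k,i}\triangleq w_k^o-\psi_{k,i}$, and let $\widetilde w_i\triangleq\operatorname{col}\{\widetilde w_{k,i}\}_{k=1}^N$. The gradient noise at time $i$ is $s_{k,i}(w)\triangleq\nabla J_k(w)-\widehat{\nabla J}_k(w)$. Let $\mathcal F_{i-1}$ be the $\sigma$-field generated by all iterates up to time $i-1$.

**Assumption 2** *Each $J_k$ is twice differentiable, with $0<\lambda_{k,\min}I\le\nabla^2J_k(w)\le\lambda_{k,\max}I$ for all $w$.*

**Assumption 3** *There are constants $\beta_k,\sigma_{s,k}\ge0$ such that, at $w=w_{k,i-1}$,*

$$\mathbb E[s_{k,i}(w)\mid\mathcal F_{i-1}]=0,\qquad\mathbb E[\|s_{k,i}(w)\|^2\mid\mathcal F_{i-1}]\le\beta_k^2\|w\|^2+\sigma_{s,k}^2.$$

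Write $\Lambda_k\triangleq\{\lambda_{k,\min},\lambda_{k,\max}\}$ and

$$\mu^\star\triangleq\min_{1\le k\le N}\ \min_{\lambda\in\Lambda_k}\frac{2\lambda}{\lambda^2+\beta_k^2}.\tag{8}$$

**Theorem 1** *Let Assumptions 1–3 hold. Suppose that $\mathbb E\|h_{k,i}\|^2\le H^2$ for all $k$ and $i$, as is the case for bounded features. For every $\mu_0\in(0,\mu^\star)$, there is a constant $C$ such that, for all $0<\mu\le\mu_0$ and all $\eta\ge0$, Algorithm 1 with either penalty satisfies*

$$\limsup_{i\to\infty}\mathbb E\|\widetilde w_i\|^2\le C\,(\mu+\mu\eta^2+\eta).\tag{9}$$

*Proof.* Fix an agent and drop the index $k$.

*Social learning.* Put $u=ch_i$, $z=u^\top\psi_i$, and $\theta=\theta(i)$. By (6), $\widetilde w_i=\widetilde\psi_i+\theta u/\cosh^2z$. We have $u^\top\widetilde\psi_i=u^\top w^o-z$, and $\cosh^2z\ge1+z^2\ge\max\{1,2|z|\}$. Therefore

$$\begin{aligned}\|\widetilde w_i\|^2&=\|\widetilde\psi_i\|^2+2\theta\,\frac{u^\top w^o-z}{\cosh^2z}+\frac{\theta^2\|u\|^2}{\cosh^4z}\\&\le\|\widetilde\psi_i\|^2+|\theta|\big(2\|u\|\|w^o\|+1\big)+\theta^2\|u\|^2.\end{aligned}$$

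Set $C_1\triangleq2d(2cH\|w^o\|+1)$ and $C_2\triangleq(2dcH)^2$. Taking expectations and using (7) gives

$$\mathbb E\|\widetilde w_i\|^2\le\mathbb E\|\widetilde\psi_i\|^2+C_1\mu\eta+C_2\mu^2\eta^2.\tag{10}$$

*Self-learning.* Since $\mu_0<\mu^\star$, we can fix $b>\beta^2$ such that

$$\delta\triangleq\min_{\lambda\in\Lambda}\{2\lambda-\mu_0(\lambda^2+b)\}>0.$$

Because $b>\beta^2$, there is a constant $C_3$ with $\beta^2\|w\|^2+\sigma_s^2\le b\|w^o-w\|^2+C_3$ for all $w$.

The map $w\mapsto w-\mu\nabla J(w)$ fixes $w^o$, and its Jacobian has norm at most $\kappa\triangleq\max_{\lambda\in\Lambda}|1-\mu\lambda|$. Hence $\|\widetilde w_{i-1}+\mu\nabla J(w_{i-1})\|\le\kappa\|\widetilde w_{i-1}\|$. Expanding $(1-\mu\lambda)^2$ and using $\mu\le\mu_0$ shows that

$$0\le\kappa^2+\mu^2b\le1-\mu\delta.\tag{11}$$

By (5), $\widetilde\psi_i$ equals $\widetilde w_{i-1}$ when $\epsilon(i)=0$, and equals $\widetilde w_{i-1}+\mu\nabla J(w_{i-1})-\mu s_i(w_{i-1})$ when $\epsilon(i)=1$. The indicator is independent of both vectors, and the noise has zero conditional mean. Thus

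$$\begin{aligned}\mathbb E\|\widetilde\psi_i\|^2&\le\big(1-q+q(\kappa^2+\mu^2b)\big)\,\mathbb E\|\widetilde w_{i-1}\|^2+qC_3\mu^2\\&\le(1-\mu q\delta)\,\mathbb E\|\widetilde w_{i-1}\|^2+qC_3\mu^2.\end{aligned}\tag{12}$$

*Iteration.* Substitute (12) into (10). By (11), $0\le1-\mu q\delta<1$, so summing the geometric series gives

$$\mathbb E\|\widetilde w_i\|^2\le(1-\mu q\delta)^{i+1}\,\mathbb E\|\widetilde w_{-1}\|^2+\frac{qC_3\,\mu+C_2\,\mu\eta^2+C_1\,\eta}{q\delta}.\tag{13}$$

The constants $\delta,C_1,C_2,C_3$ do not depend on $\mu$, $\eta$, or $i$. Summing (13) over the agents and letting $i\to\infty$ proves (9). ■

**Remark 1** (Comparison with a bounded-bias argument). Suppose one uses only the fact that the social step has size $\mathcal O(\mu\eta)$. Young's inequality gives $\|\widetilde w_i\|^2\le(1+t)\|\widetilde\psi_i\|^2+(1+1/t)\theta^2\|u\|^2$. With the choice $t=\mu q\delta/2$, this and (12) lead to the bound $\mathcal O(\mu)+\mathcal O(\eta^2)$. That bound is better for small $\eta$, but it implies (9) only on a bounded range of $\eta$.

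The limitation is inherent in that approach. The recursion $w_i=(1-\mu)w_{i-1}+\mu\eta$ is gradient descent on $w^2/2$ with a perturbation of size $\mu\eta$. Its squared error tends to $\eta^2$, which violates (9) when $\eta=\mu^{-1/2}$ and $\mu\to0$. Keeping the factor $1/\cosh^2z$ removes both the restriction on $\eta$ and the need to tune $t$.

**Remark 2** (The regularized solution). Bound (9) also holds for the error relative to any minimizer $w_k^\star$ of $J_k$ plus (4), whatever the neighbors' vectors are. Indeed, (4) takes values in $[0,2\eta d_k]$, so

$$\tfrac12\lambda_{k,\min}\|w_k^\star-w_k^o\|^2\le J_k(w_k^\star)-J_k(w_k^o)\le2\eta d_k.$$

## IV. Instability results

The step-size condition printed in [1, Eqs. (37)–(39)] is

$$\mu<\frac{2m}{m^2+2\max_kq_k\beta_k^2},\qquad m\triangleq\min_kq_k\lambda_k,\tag{14}$$

where $\lambda_k\in\Lambda_k$ maximizes $|1-\mu q_k\lambda|$, with ties resolved in favor of $\lambda_{k,\min}$. Both (14) and $\mu<\mu^\star$ hold for all sufficiently small $\mu$, so Theorem 1 contains the small step-size assertion of [1]. We now show that the part of the range (14) lying at or above $\mu^\star$ cannot be covered by any proof.

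### A. A logistic network that satisfies (14) and diverges

Take two agents joined by an edge of weight 1, with either penalty and any $\eta\ge0$. Use the cost (3) with scalar features $h_{k,i}=\gamma_k(i)$, and set

$$\rho=1,\qquad q_k=0.1,\qquad\mu=4.$$

Then $J_k(w)=\ln(1+e^{-w})+w^2/2$, so $\lambda_{k,\min}=1$ and $\lambda_{k,\max}=5/4$. The gradient estimate is exact, so $\beta_k=\sigma_{s,k}=0$. Here $\lambda_k=1$, and (14) reads $\mu<20$, which holds.

Fix an agent. When its label is present,

$$\psi_i=-3w_{i-1}+\frac4{1+e^{w_{i-1}}}.$$

Since $w/(1+e^w)\le1$, it follows that $\psi_i^2\ge9w_{i-1}^2-24$. When the label is absent, $\psi_i=w_{i-1}$. In either case, (6) and (7) give

$$w_i^2\ge\psi_i^2-\frac{2|\theta z|}{\cosh^2z}\ge\psi_i^2-8\eta.$$

Consequently $\mathbb Ew_i^2\ge1.8\,\mathbb Ew_{i-1}^2-2.4-8\eta$, that is,

$$\mathbb Ew_i^2-(3+10\eta)\ge1.8\,\big(\mathbb Ew_{i-1}^2-(3+10\eta)\big).$$

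The mean-square error therefore grows exponentially whenever $w_{-1}^2>3+10\eta$. Condition (14) permits larger steps when labels are rare, but each labeled update overshoots by the same amount however rarely it occurs.

### B. Optimality of the threshold

**Proposition 1** *Fix a graph, $\eta\ge0$, and the constants in Assumptions 1–3, with $\sigma_{s,k}>0$. If $\mu\ge\mu^\star$, there are costs, gradient noises, and bounded features satisfying the assumptions with these constants for which $\mathbb E\|\widetilde w_i\|^2\to\infty$ from every initialization.*

*Proof.* At each agent, write $\Lambda_k=\{\lambda,\lambda'\}$, where $\lambda$ attains the inner minimum in (8). For $w=(x,y)^\top$, take

$$J_k(w)=\tfrac12(\lambda x^2+\lambda'y^2),\qquad h_{k,i}=(0,1)^\top,\qquad s_{k,i}(w)=\beta_k\xi_{k,i}\,w+\sigma_{s,k}\xi'_{k,i}\,(1,0)^\top,$$

where the $\xi_{k,i}$ and $\xi'_{k,i}$ are independent uniform signs, independent of the initial vectors and the indicators. The assumptions hold, $w_k^o=0$, and the social step does not change $x$. At an agent attaining the outer minimum in (8),

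$$\mathbb Ex_i^2=\Big(1+q_k\mu\big[\mu(\lambda^2+\beta_k^2)-2\lambda\big]\Big)\mathbb Ex_{i-1}^2+q_k\mu^2\sigma_{s,k}^2\ \ge\ \mathbb Ex_{i-1}^2+q_k\mu^2\sigma_{s,k}^2.$$

Hence $\mathbb Ex_i^2\to\infty$. ■

## V. Conclusion

The error bound of [1] follows from two estimates at a single agent. Self-learning contracts the mean-square error by a factor $1-\mu q\delta$ and adds $\mathcal O(\mu^2)$. Social learning adds at most $\mathcal O(\mu\eta)+\mathcal O(\mu^2\eta^2)$, whatever the neighbors predict. Dividing these additions by $\mu q\delta$ gives the three terms of (2). The argument covers both regularizers and every $\eta\ge0$, needs only second moments of the features, and applies throughout the optimal range $\mu<\mu^\star$.
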